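# A Nearly Sharp Memory–Width Tradeoff for Distributed Adaptive Neural Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how tight a learning interval observer can be with a given memory. The plant is a discrete-time system whose unknown nonlinearity combines $p$ known basis functions. Its disturbance has a small bound $\delta$, and the sensing network stores $S$ bits in total. The enclosure must hold on every run, and its width is assessed on runs that are persistently exciting over windows of length $K$. Suppose that the network is collectively strongly observable, each node can store a few copies of the weights, the regressors can fill a ball, and some node violates the matching rank condition. For $p\log T\lesssim K\lesssim1/\delta$, the optimal width at any time $T\le2^{p/16}$ beyond a polynomial transient is
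$$\delta\sqrt{K\,(1+p^2/S)}$$
up to powers of $\log(T/\delta)$. A point estimate attains accuracy $\delta\sqrt K$ with nearly linear memory, whereas guaranteeing that accuracy in polynomial time requires nearly quadratic memory. The lower bound holds for every algorithm. The upper bound is attained by an adjoint adaptation law that pools the memory of all nodes.

## I. Introduction

An interval observer must produce bounds $\underline x\le x\le\bar x$ for every admissible disturbance [2], [3]. When the model is learned online, good weights are therefore not enough: the observer also needs a valid bound on their error. A gradient law for $p$ weights stores $O(p)$ numbers, but its error bound relies on an excitation condition that it does not check. Ellipsoidal and parallelotopic estimators provide unconditional bounds and store $p\times p$ matrices [4], [5]. Concurrent learning checks excitation on a stack of at least $p$ regressors [6], [7]. The question studied here is whether this additional memory is unavoidable, and what is lost without it.

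Interval observers have been developed for sensor networks [8], with neural approximation [9], and with data-driven Lipschitz envelopes [10]. Vu et al. [1] combine distributed sensing, neural adaptation and a finite replay stack. They prove boundedness, and they obtain the enclosure by assuming that the online networks bracket the nonlinearity [1, Assumption 9]. These works do not address the memory needed to enforce such a bracket. In learning theory, Raz [11] showed that parity learning needs quadratic memory or exponentially many samples. For real regression, Dagan, Kur and Shamir [12] proved quadratic memory bounds for one pass over about $p$ samples. Sharan, Sidford and Valiant [13], and later [14], bounded the number of Gaussian samples needed for high precision. Those results concern point estimates, which a gradient law computes in nearly linear memory once an exciting stream is long enough. They give no accuracy floor for long streams.

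This paper shows that guaranteed estimates do have such a floor. Write $\chi:=1+p^2/S$. *First*, under collective strong observability and small $\delta$, a distributed observer with at least order $p\log(1/\delta)$ bits per node encloses the state on every run. On exciting runs its width reaches $\delta\sqrt{K\chi}$ up to a logarithm (Theorem 1). *Second*, no machine with $S\ge p$ bits can distinguish a typical white-noise stream of length $p\le T\le2^{p/16}$ from all streams confined to a slab of thickness about $\chi^{-1/2}\log T$ (Theorem 2). *Third*, the width above is optimal up to logarithms when the regressors can fill a ball and some node violates the matching rank condition (Corollary 1). Under these conditions, matching the exact set-membership width within a power of $\log p$ at a time $p^2\le T\le2^{p/16}$ requires $S\log T\ge p^2/\operatorname{polylog}(p)$ (Theorem 3). This last obstruction also occurs in a sampled continuous-time plant with one input and radial basis functions (Corollary 2).

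## II. Problem Formulation and Preliminaries

### A. Graph-Theoretic and Probabilistic Preliminaries

The nodes $\mathcal V=\{1,\dots,N\}$ communicate over a fixed directed graph. The in-neighbors of node $i$ form the set $\mathcal N_i$, and $D$ is the diameter. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbb B$ is the Euclidean unit ball, and logarithms are natural.

Let $\gamma$ be the standard Gaussian measure on the space at hand, and let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [21] states that, for closed $E$ and $s\ge0$,
$$\gamma(E)\ge\Phi(t)\quad\Longrightarrow\quad\gamma(E+s\mathbb B)\ge\Phi(t+s).\tag{1}$$
If $\theta$ is uniform on the unit sphere of a subspace $V$, then every vector $z$ satisfies [22, Lemma 2.2]
$$\Pr\{|z^\top\theta|>t\|z\|\}\le2e^{-t^2\dim V/2},\qquad t\ge0.\tag{2}$$

### B. Networked Nonlinear System

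Consider the discrete-time counterpart of the plant in [1],
$$x_{k+1}=Ax_k+BW^\top\phi(x_k,u_k)+d_k,\qquad y_{i,k}=C_ix_k,\tag{3}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The weight matrix $W\in\mathbb R^{p\times r}$ is unknown. The term $d_k$ collects the disturbance and the neural approximation residual.

**Assumption 1:** The matrices $A,B,C_i$ and the basis $\phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ are known. The matrix $B$ has full column rank, $p\ge\max\{m,2\}$, $\|\phi\|\le1$, and
$$\|\phi(x,u)-\phi(x',u')\|\le L(\|x-x'\|+\|u-u'\|).$$

**Definition 1:** A *run* is a solution of (3) on a finite time interval starting at $0$, with
$$\|W\|\le1,\qquad\|x_k\|\le1,\qquad\|u_k\|\le1,\qquad\|d_k\|\le\delta,$$
where $\delta>0$ is known. Its *regressors* are the vectors $\phi_k:=\phi(x_k,u_k)$ that drive its transitions. The run is *$K$-exciting* if any $K$ consecutive regressors satisfy
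$$\big\|(I-\phi_{k+K-1}\phi_{k+K-1}^\top)\cdots(I-\phi_k\phi_k^\top)\big\|\le\tfrac12.\tag{4}$$

Condition (4) is the form of persistent excitation under which the noise-free gradient law halves its error every $K$ steps.

### C. Distributed Sensing and Communication

Let $C$ consist of at most $n$ rows of $\operatorname{col}\{C_1,\dots,C_N\}$ that span its row space.

**Assumption 2:** The graph is strongly connected, and the network is collectively strongly observable: every solution of $\xi_{k+1}=A\xi_k+Bw_k$ with $C\xi_0=\dots=C\xi_n=0$ has $\xi_0=0$.

This is stronger than collective detectability, but it imposes no condition on an individual node.

**Definition 2:** An *observer with $S$ bits* assigns to node $i$ a word $v_{i,k}\in\{0,1\}^{S_i}$, with $\sum_iS_i=S$ and fixed initial words. At time $k$, the node computes
$$(\underline x_{i,k},\bar x_{i,k},v_{i,k+1})=\Psi_{i,k}\big(u_k,y_{i,k},v_{i,k},(v_{j,k})_{j\in\mathcal N_i}\big),\tag{5}$$
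where the maps $\Psi_{i,k}$ are arbitrary. The observer is *guaranteed* if $\underline x_{i,k}\le x_k\le\bar x_{i,k}$ for all $i$ and $k$ on every run. Its width is $\omega_{i,k}:=\|\bar x_{i,k}-\underline x_{i,k}\|_\infty$.

The clock and all computation are free. Only information carried from one step to the next is counted. The following assumption is used only for the lower bounds.

**Assumption 3:** The set $\{\phi(0,u):\|u\|\le1\}$ contains $\sigma\mathbb B$ for some $\sigma>0$, and some node $i$ has $\operatorname{rank}(C_iB)<r$.

**Remark 1:** The rank condition says that node $i$ cannot read the unknown term from its own next output. It holds at every node in the example of [1]. The ball condition excludes regressors that have a short description, and together with Assumption 1 it forces $m=p$. Section V-B shows that integral regressors fill a ball even when the input is scalar.

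Throughout, the constants $c_1,\dots,c_4$ and those implied by $\lesssim$ and $\gtrsim$ depend only on $A,B,C,L,D,\sigma$. They are independent of $p,S,K,T,\delta$.

### D. Problem Statement

**Problem 1:** Determine
$$\omega^*(S,K,T):=\inf_{\text{observers}}\ \sup_{K\text{-exciting runs}}\ \max_{i\in\mathcal V}\ \omega_{i,T+1},$$
where the infimum is over guaranteed observers with $S$ bits.

Excitation is thus available for tightness, but the validity of the enclosure may not rely on it.

For comparison, the *exact width* $\omega_k^{\rm ex}$ of a run is the width of the smallest box containing $x_k$ for all runs with the same inputs up to time $k$ and the same outputs up to time $k-D$. Every node can attain it with unlimited memory. Set
$$\chi:=1+p^2/S,\qquad\Lambda:=\log(1/\delta).$$

## III. Distributed Adjoint Neural Interval Observer

### A. Observer Architecture

All rounding is componentwise toward zero. The nodes round $u_k$ and $Cx_k$ with Euclidean error at most $\delta$, and they relay the entries of $Cx_k$ through the graph. Let $\hat u_k$ be the rounded input and put $\Delta:=D+n+1$. Each node buffers these data for $\Delta+1$ steps. The first ingredient is standard delayed reconstruction; compare [20].

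**Lemma 1:** Under Assumptions 1 and 2, at time $k+\Delta$ all nodes can compute the same vectors $\hat x_k,\Theta_k,Y_k$, with $\|\Theta_k\|\le1$ and
$$\max\big\{\|\hat x_k-x_k\|,\ \|\Theta_k-\phi_k\|,\ \|Y_k-W^\top\Theta_k\|\big\}\le\nu:=c_1\delta.\tag{6}$$

*Proof:* By Assumption 2, there is a matrix $\Gamma$ such that $\xi_0=\Gamma\operatorname{col}\{C\xi_0,\dots,C\xi_n\}$ for all solutions of $\xi_{k+1}=A\xi_k+Bw_k$. Define $\hat x_k$ by applying $\Gamma$ to the rounded values of $Cx_k,\dots,Cx_{k+n}$. Linearity gives $\|\hat x_k-x_k\|\lesssim\delta$. Set
$$\Theta_k:=\phi(\hat x_k,\hat u_k),\qquad Y_k:=B^\dagger(\hat x_{k+1}-A\hat x_k).$$
The other two bounds follow from (3), the Lipschitz property and $\|W\|\le1$. The latest output used is $Cx_{k+n+1}$, which reaches every node by time $k+\Delta$. ∎

Each node maintains an estimate $\hat W$ and a radius $\varrho\ge\|W-\hat W\|$. The upper and lower neural models $\hat W^\top\phi\pm\varrho\mathbf1$ then bracket $W^\top\phi$ everywhere.

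At time $k\ge\Delta$, a node starts from $\xi_{k-\Delta}=\hat x_{k-\Delta}$ and $e_{k-\Delta}=\nu$, and iterates
$$\begin{aligned}\xi_{l+1}&=A\xi_l+B\hat W^\top\phi(\xi_l,\hat u_l),\\ e_{l+1}&=(\|A\|+L\|B\|)e_l+\|B\|(\varrho+L\delta)+\delta.\end{aligned}\tag{7}$$
It outputs $\xi_k\pm e_k\mathbf1$. Before time $\Delta$ it outputs $\pm\mathbf1$. Subtracting (7) from (3) gives $\|x_l-\xi_l\|\le e_l$ by induction. Hence, whenever $\varrho\ge\|W-\hat W\|$, the enclosure holds and
$$\omega_{i,k}\lesssim\varrho+\delta,\qquad k\ge\Delta.\tag{8}$$

### B. Distributed Neural Adaptation

The adaptation law expresses a prescribed coordinate vector as a combination of the passing regressors. It stores only the part that remains unexplained. Its analysis uses the energy inequality familiar from the LMS algorithm [19].

**Lemma 2:** Let $\|Z_0\|\le1$. For $\tau$ consecutive samples from Lemma 1, define
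$$Z_{l+1}=(I-\Theta_l\Theta_l^\top)Z_l,\qquad U:=\sum_{l<\tau}Z_l^\top\Theta_lY_l^\top.$$
Then, on every run, $\|Z_0^\top W-U\|\le\|Z_\tau\|+\nu\sqrt\tau$.

*Proof:* Put $\varepsilon_l:=Y_l-W^\top\Theta_l$. Telescoping gives
$$Z_0^\top W-U=Z_\tau^\top W-\sum_{l<\tau}Z_l^\top\Theta_l\varepsilon_l^\top.$$
For a unit vector $\xi$,
$$\|Z_{l+1}\xi\|^2=\|Z_l\xi\|^2-(2-\|\Theta_l\|^2)(\Theta_l^\top Z_l\xi)^2.\tag{9}$$
Thus $\sum_l(\Theta_l^\top Z_l\xi)^2\le1$, and the Cauchy–Schwarz inequality bounds the noise term by $\nu\sqrt\tau$. ∎

The columns of $Z_l$ evolve independently, and the noise bound does not depend on their number. They can therefore be divided among the nodes without loss.

Let each node hold $b$ columns. Partition $\{1,\dots,p\}$ into $M:=\lceil p/(Nb)\rceil$ groups of size at most $Nb$, and set
$$\tau:=K\lceil4\log(2\sqrt p/\delta)\rceil,\qquad\eta:=\frac{\delta}{2\tau^2\sqrt p}.$$
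The samples are divided into epochs of length $\tau$, which treat the groups cyclically.

In an epoch for group $J$, each index $j\in J$ is assigned to a node, with at most $b$ indices per node. That node runs a *probe* $(z,w)\in\mathbb R^p\times\mathbb R^r$. It starts with $z$ equal to the $j$th coordinate vector and $w=0$, and updates
$$z^+=Q\big[z-\Theta_l\Theta_l^\top z\big],\qquad w^+=Q\big[w+(\Theta_l^\top z)Y_l\big],\tag{10}$$
where $Q$ rounds with Euclidean error at most $\eta$. The probe *passes* if $\|z\|\le\delta/\sqrt p$ at the end of the epoch. Its final value $w$ and its pass bit are relayed to all nodes.

Initially, $\hat W=0$ and $\varrho_J=1$ for every group. When all probes of an epoch pass, every node overwrites the rows $J$ of $\hat W$ with the reported values $w^\top$ and sets $\varrho_J:=2\delta+\nu\sqrt\tau$. The radius used in (7) is
$$\varrho:=\Big(\sum_J\varrho_J^2\Big)^{1/2}.$$

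## IV. Interval-Enclosure and Memory Analysis

### A. Distributed Interval Preservation

**Theorem 1:** Let Assumptions 1 and 2 hold. There are constants $c_2>0$ and $c_3,c_4\ge1$ with the following property. If $p\le K\le c_2/\delta$ and $S\ge c_3Np\Lambda$, then the observer (7), (10) can be implemented with at most $S/N$ bits per node and is guaranteed. On every $K$-exciting run,
$$\omega_{i,k}\lesssim\Lambda\,\delta\sqrt{K\chi}\qquad\text{for all }i\in\mathcal V\text{ and }k\ge c_4\Lambda^2K\chi.$$

*Proof:* Choose $c_2$ small enough that $2K\nu\le1/4$, $\Lambda\ge1$ and $\tau>D$. Then $\|Y_l\|\le2$ and $\tau\lesssim K\Lambda$.

*Memory.* The probes satisfy $\|z\|\le1$ and $\|w\|\le2\tau$, so each stored number needs $\lesssim\Lambda$ bits. A node stores $b$ probes, the matrix $\hat W$, one bit per group, one epoch's reports in transit, and its buffers. These occupy at most $c_3bp\Lambda$ bits for a suitable $c_3$. Take
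$$b:=\min\{p,\lfloor S/(c_3Np\Lambda)\rfloor\}\ge1.$$
Then $M\lesssim\Lambda\chi$.

*Enclosure.* Compare a probe with its unrounded version. Since $\|I-\Theta_l\Theta_l^\top\|\le1$, the error in $z$ after $l$ steps is at most $l\eta$. The final error in $w$ is at most $\sum_{l<\tau}(2l+1)\eta=\tau^2\eta$. Both final errors are therefore at most $\delta/(2\sqrt p)$.

If all probes of group $J$ pass, the unrounded matrix in Lemma 2 satisfies $\|Z_\tau\|\le3\delta/2$. The reported rows differ from $U$ by at most $\delta/2$. Hence $\|W_J-\hat W_J\|\le\varrho_J$. This inequality also holds initially. Thus $\|W-\hat W\|\le\varrho$ at all times, and the observer is guaranteed.

*Width.* Replacing $\phi_l$ by $\Theta_l$ changes the product in (4) by at most $2K\nu\le1/4$. On a $K$-exciting run, each unrounded probe therefore contracts by $3/4$ every $K$ steps and ends with norm at most $\delta/(2\sqrt p)$. All probes pass. From time $M\tau+\Delta+D\lesssim\Lambda^2K\chi$ onward,
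$$\varrho=\sqrt M\,(2\delta+\nu\sqrt\tau)\lesssim\Lambda\delta\sqrt{K\chi}.$$
The claim follows from (8). ∎

**Remark 2:** The factor $\chi$ is absent for point estimation. Consider the gradient law
$$\hat W_{k+1}=\hat W_k+\Theta_k(Y_k-\hat W_k^\top\Theta_k)^\top,\qquad\hat W_0=0.$$
Applying (9) in reverse time bounds the effect of noise over one window by $\nu\sqrt K$. Under the conditions of Theorem 1, a $K$-exciting run thus gives
$$\|\hat W_k-W\|\le(3/4)^{\lfloor k/K\rfloor}+5\nu\sqrt K.$$
Rounding to accuracy $\delta/K$ adds $O(\delta)$. Hence $O(p\Lambda)$ bits per node suffice for state accuracy of order $\delta\sqrt K$.

### B. Sections of Large Gaussian Sets

The lower bound will replace a typical stream by another one that leaves the same memory word. Because the disturbance bound applies at every instant, each sample must be controlled separately. Inequality (1) alone controls only their total displacement. The next two lemmas obtain separate control after a few samples are left unchanged.

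For a tuple $a=(a_t)_{t\in I}$ of vectors in $\mathbb R^p$, put $|a|:=\max_t\|a_t\|$. For a closed set $F\subset(\mathbb R^p)^I$, let $F^s$ be its closed $s$-neighborhood in this norm. For $H\subset I$, define the section
$$F[y_H]:=\{z\in(\mathbb R^p)^{I\setminus H}:(y_H,z)\in F\}.$$
The function $y_H\mapsto\gamma(F[y_H])$ is upper semicontinuous by Fatou's lemma. An empty product is a single point of measure one.

**Lemma 3:** Let $F\subset(\mathbb R^p)^I$ be closed, with $|I|<p$. Let $s\ge4\sqrt{\log p}$, let $j\ge0$ be an integer, and put $h_j:=\frac43(4^j-1)$. Outside a Borel set of measure at most $\exp(-4^js^2/2)$, every $a\in F$ admits a set $H$ with $|H|\le h_j$ and
$$\gamma\big(F^{4(j+1)s}[a_H]\big)\ge1-e^{-s^2/2}.$$

*Proof:* For a compact set $E$ of positive measure, define its depth by
$$\operatorname{dep}E:=\min\{t\ge0:\gamma(E)\ge\Phi(-t)\}.$$
Inequality (1), and the fact that $e^{t^2/2}\Phi(-t)$ is decreasing, give
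$$\operatorname{dep}(E+s\mathbb B)\le(\operatorname{dep}E-s)_+,\tag{11}$$
$$\gamma(E')\ge\gamma(E)/p\quad\Longrightarrow\quad(\operatorname{dep}E')^2\le(\operatorname{dep}E)^2+2\log p.\tag{12}$$

*Step 1: halving the depth.* Suppose that $F$ is compact and $\operatorname{dep}F\le qs$ for an integer $q\ge1$. We construct $H$ and $y_H$ with
$$|H|\le q^2,\qquad\operatorname{dep}F^{2s}[y_H]\le qs/2.\tag{13}$$
Maintain a triple $(H,y_H,\rho)$, starting from $H=\varnothing$ and $\rho=0$, together with the compact set
$$E:=\Big\{y_{I\setminus H}:\ \exists a\in F,\ \ |y-a|\le2s,\ \ \sum_{t\notin H}\|y_t-a_t\|^2\le\rho^2\Big\}.$$
Initially $E=F$. Let $E_\circ$ consist of the points for which $a$ can be chosen with $\|y_t-a_t\|\le s$ for all $t\notin H$. For each $t\notin H$, let $E_t$ consist of those for which $a$ can be chosen with $\|y_t-a_t\|\ge s$. These at most $p$ compact sets cover $E$, so one of them has measure at least $\gamma(E)/p$.

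- If it is $E_\circ$, *expand*: replace $\rho$ by $\rho+s$. The new set contains $E_\circ+s\mathbb B$.
- If it is $E_t$, *fix* coordinate $t$. By Fubini's theorem, choose $y_t$ with $\gamma(E_t[y_t])\ge\gamma(E_t)$. Add $t$ to $H$, and replace $\rho^2$ by $\rho^2-s^2\ge0$. The new set contains $E_t[y_t]$.

Stop after $q$ expansions. Before the $i$th expansion one has $\rho\le(i-1)s$, so that expansion adds at most $(2i-1)s^2$ to $\rho^2$. Each fixing subtracts $s^2$. There are consequently at most $q^2$ fixings.

After $l$ steps, of which $i$ are expansions,
$$(\operatorname{dep}E)^2\le(q-i)^2s^2+2l\log p.$$
This follows by induction from (11), (12), and the inequality $(\sqrt{t^2+\alpha}-s)^2\le(t-s)^2+\alpha$ for $t\ge s$ and $\alpha\ge0$. At termination $l\le2q^2$, so $\operatorname{dep}E\le2q\sqrt{\log p}\le qs/2$. Since $E\subset F^{2s}[y_H]$, this proves (13).

*Step 2: one large section.* Let $F_0$ be compact, with $\gamma(F_0)\ge\exp(-4^js^2/2)$. Then $\operatorname{dep}F_0\le2^js$. Apply Step 1 successively with $q=2^j,2^{j-1},\dots,2$, each time to the section just obtained. This fixes at most $h_j$ coordinates and gives $\operatorname{dep}F_0^{2js}[y_H]\le s$. A further enlargement by $2s$ and (1) yield
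$$\gamma\big(F_0^{2(j+1)s}[y_H]\big)\ge\Phi(s)\ge1-e^{-s^2/2}.\tag{14}$$

*Step 3: exceptional points.* The points of $F$ that violate the conclusion form a Borel set. If its measure exceeded the stated bound, it would contain a compact set $F_0$ as in Step 2. The section in (14) is nonempty, so some $a\in F_0$ satisfies $|a_H-y_H|\le2(j+1)s$. That section is then contained in $F^{4(j+1)s}[a_H]$. This contradicts the choice of $F_0$. ∎

Lemma 3 also perturbs the retained coordinates, and these perturbations would accumulate over a long stream. The next lemma keeps them unchanged. Its proof begins with the density-increment argument used in presampling [15], [16], and continues with an iteration modeled on the sunflower argument of [17].

**Lemma 4:** Let $F\subset(\mathbb R^p)^I$ be closed, with $|I|<p$. Let $\lambda\ge\log p$ and $h\ge1$. Outside a Borel set of measure at most $e^{-\lambda h}$, every $a\in F$ admits a set $H$ with $|H|\le h$ and
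$$\gamma\big((F[a_H])^R\big)\ge1-e^{-\lambda},\qquad R:=c\sqrt\lambda\,\log^2p,$$
where $c$ is an absolute constant.

*Proof:* Enlarging $F$ only in the coordinates outside $H$ gives a closed set, so the exceptional set is Borel. Suppose that it contains a compact set $F_0$ of measure at least $e^{-\lambda h}$. Choose $(H,y_H)$ to maximize
$$e^{-\lambda|H|}\gamma(F_0[y_H]).$$
The maximum exists by upper semicontinuity and compactness. Comparison with $H=\varnothing$ shows that $|H|\le h$ and that $E:=F_0[y_H]$ has positive measure.

Let $\mu$ be $\gamma$ conditioned on $E$. By maximality, its marginal on any $J\subset I\setminus H$ has density at most $e^{\lambda|J|}$ relative to $\gamma$. It suffices to prove $\gamma(E^R)\ge1-e^{-\lambda}$, since then no $a\in F_0$ with $a_H=y_H$ is exceptional.

Put $s:=6\sqrt\lambda$. Let $j_*$ be the least integer with $h_{j_*}\ge p$, and put $R_0:=4j_*s$. For $0\le j\le j_*$ and $J\subset I\setminus H$ with $|J|\le h_j$, define the closed set
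$$E_{j,J}:=\Big\{z_J:\ \gamma\big(E^{(j_*-j)R_0}[z_J]\big)\ge1-(j_*-j)e^{-s^2/2}\Big\}.$$
For $j\ge1$, apply Lemma 3 to $E_{j,J}$ with index $j-1$. The exceptional set has Gaussian measure at most $\exp(-\frac92\,4^j\lambda)$. There are at most $p^{h_j}\le e^{\lambda h_j}$ choices of $J$. Hence the $\mu$-probability that some projection $z_J$ lies in one of these exceptional sets is at most
$$\sum_{j\ge1}\exp\big(2\lambda h_j-\tfrac92\,4^j\lambda\big)\le\sum_{j\ge1}e^{-4^j\lambda}<1.$$
Choose $z\in E$ with no exceptional projection. It belongs to $E_{j_*,I\setminus H}=E$.

Suppose that $z_J\in E_{j,J}$ with $j\ge1$. Lemma 3 gives $J'\subset J$, with $|J'|\le h_{j-1}$, such that a Gaussian completion of $z_{J'}$ to the coordinates $J$ lies within $R_0$ of $E_{j,J}$, except with probability $e^{-s^2/2}$. Completing the remaining coordinates independently shows that $z_{J'}\in E_{j-1,J'}$.

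This descent ends at $j=0$ with $J=\varnothing$. Therefore
$$\gamma(E^{j_*R_0})\ge1-j_*e^{-18\lambda}\ge1-e^{-\lambda}.$$
Finally, $j_*R_0=24j_*^2\sqrt\lambda\le R$ for a suitable absolute constant $c$. ∎

### C. Finite-Memory Processing of White Noise

A *machine with $S$ bits* is a recursion $v_{k+1}=\Psi_k(v_k,a_k)$, with $v_k\in\{0,1\}^S$, $a_k\in\mathbb R^p$, a fixed initial word, and arbitrary maps $\Psi_k$.

**Theorem 2:** Let $S\ge p\ge2$ and $p\le T\le2^{p/16}$. Put
$$\epsilon:=c_0\,\frac{\log^2p\,\log T}{\sqrt\chi},\tag{15}$$
where $c_0$ is a sufficiently large absolute constant. For every machine with $S$ bits, there is a Borel set of streams $(a_0,\dots,a_{T-1})$, of Gaussian measure at least $1-1/T$, each of which has the following property.

There is a subspace $V_0\subset\mathbb R^p$ of dimension at least $7p/8$ such that, for every subspace $V\subset V_0$ of codimension at most one in $V_0$, at least a fraction $1-1/T$ of the unit vectors $\theta\in V$ admit a stream $(a_k')$ that produces the same final word and satisfies
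$$\max_{k<T}|\theta^\top a_k'|\le\epsilon.$$

*Proof:* Suppose first that $S\ge p^2$, so that $\chi\le2$. With probability at least $1-Te^{-p/2}\ge1-1/T$, all samples have norm at most $2\sqrt p$. Take $V_0=\mathbb R^p$ and $a'=a$. By (2), $\max_k|\theta^\top a_k|\le8\sqrt{\log T}$ outside a fraction $2T^{-3}$ of the unit vectors of $V$.

Now let $S<p^2$, and set
$$\ell_*:=\lceil\log_2T\rceil,\qquad h:=\Big\lfloor\frac{p}{8\ell_*}\Big\rfloor,\qquad\lambda:=\frac{2S}{h}+5\log T.$$
The hypotheses give $\ell_*\le p/8$, and hence $h\ge\max\{1,p/(16\ell_*)\}$. Thus $\lambda$ is at most an absolute multiple of $S\log T/p$. With $R$ from Lemma 4, put
$$\epsilon_0:=4R\sqrt{\log T/p}.$$
Then $2\epsilon_0\le\epsilon$ for a suitable $c_0$.

*Witnesses.* For a time interval $I$ and words $v,v'$, define
$$\mathcal C_{I,v,v'}(\theta):=\inf\Big\{\max_{k\in I}|\theta^\top a_k'|:\ (a_k')_{k\in I}\text{ drives }v\text{ to }v'\Big\},$$
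with $\inf\varnothing=\infty$. This function is upper semicontinuous, whatever the maps $\Psi_k$ are. Call a possibly empty tuple $z$ an *$(\ell,\beta)$-witness* for $(I,v,v')$ if
$$\Pr\Big\{\mathcal C_{I,v,v'}(\theta)>\max\big(\epsilon_0,\max_t|\theta^\top z_t|\big)\Big\}\le\beta\tag{16}$$
whenever $\theta$ is uniform on the unit sphere of a subspace of dimension at least $p/2+2h\ell$. By Fatou's lemma, the witnesses of a given length form a closed set.

Arrange $\{0,\dots,T-1\}$ in the dyadic tree of height $\ell_*$, and put
$$\beta_\ell:=5h(2^\ell-1)T^{-4}.$$

*The good streams.* For each interval $I$ at level $\ell+1$, each pair $(v,v')$, and each length from $1$ to $2h$, apply Lemma 4 to the set of $(\ell,2\beta_\ell)$-witnesses of that length. These sets depend only on the machine. Call a stream *good* if none of its subsequences belongs to any of the resulting exceptional sets.

There are fewer than $2T$ intervals, $4^S$ pairs of words, and at most $T^{2h}$ index sets. The probability that a stream is not good is therefore at most
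$$2T\,4^S\,T^{2h}e^{-\lambda h}\le2T^{1-3h}\le1/T.$$

*Induction over the tree.* Fix a good stream. We claim that every interval at level $\ell$, with its actual initial and final words, has an $(\ell,\beta_\ell)$-witness consisting of at most $h$ of its own samples. At a leaf, the sample itself is a witness. An interval with only one child inherits that child's witness.

Let $I$ be an interval at level $\ell+1$ with children $I'$ and $I''$, and let $v''$ be the word between them. Concatenating streams gives
$$\mathcal C_{I,v,v'}\le\max\{\mathcal C_{I',v,v''},\ \mathcal C_{I'',v'',v'}\}.$$
The concatenation $z$ of the two witnesses is thus an $(\ell,2\beta_\ell)$-witness for $(I,v,v')$. If it has at most $h$ entries, the claim follows. Otherwise, since the stream is good, Lemma 4 supplies a set $H$ with $|H|\le h$. We show that $z_H$ is an $(\ell+1,\beta_{\ell+1})$-witness.

Fix a subspace $V$ of dimension at least $p/2+2h(\ell+1)$. Draw independent standard Gaussian vectors $g_t$, one for each entry of $z$ outside $H$. Then draw $\theta$ uniformly from the unit sphere of
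$$V_g:=V\cap\operatorname{span}\{g_t\}^\perp,\qquad\dim V_g\ge p/2+2h\ell.$$
The marginal law of $\theta$ is invariant under the orthogonal group of $V$. It is therefore exactly the uniform law on the unit sphere of $V$.

Except with probability $e^{-\lambda}\le T^{-4}$, there is a tuple $z'$ with $|z'-g|\le R$ such that $(z_H,z')$ is an $(\ell,2\beta_\ell)$-witness. Condition on such a $g$ and fix $z'$. Since $\theta^\top g_t=0$, inequality (2) gives
$$|\theta^\top z_t'|=|\theta^\top(z_t'-g_t)|\le\epsilon_0$$
except with probability $2T^{-4}$ for each $t$. Apply (16) to $(z_H,z')$ on $V_g$, and then average over $g$. It follows that
$$\mathcal C_{I,v,v'}(\theta)\le\max\big(\epsilon_0,\max_{t\in H}|\theta^\top z_t|\big)$$
except with probability $2\beta_\ell+(4h+1)T^{-4}\le\beta_{\ell+1}$. This completes the induction.

*The root.* Let $V_0$ be the orthogonal complement of the root witness. Its dimension is at least $p-h\ge7p/8$. A subspace $V$ as in the statement satisfies
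$$\dim V\ge p-h-1\ge p/2+2h\ell_*.$$
Moreover, $\beta_{\ell_*}\le10hT^{-3}\le1/T$. By (16), the infimum at the root is at most $\epsilon_0<\epsilon$ for the required fraction of $\theta\in V$. ∎

**Remark 3:** White noise has unit variance in every direction, whereas the substitute stream has mean square at most $\epsilon^2$ along $\theta$. Thus an excitation monitor that never errs cannot certify an average excitation level above $\epsilon^2$ on a typical white-noise stream.

### D. Lower Bounds on the Interval Width

Let Assumption 3 hold, and let $i$ be the node specified there. For each $\psi\in\sigma\mathbb B$, fix an input $u(\psi)$ with $\|u(\psi)\|\le1$ and $\phi(0,u(\psi))=\psi$. The *quiet run* of a sequence $(\psi_k)$ has
$$W=0,\qquad x_k=0,\qquad d_k=0,\qquad u_k=u(\psi_k),$$
with zero input at its final instant. On quiet runs the whole network acts as one machine with $S$ bits.

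**Lemma 5:** Suppose that the quiet runs of $(\psi_k)_{k<T}$ and $(\psi_k')_{k<T}$ leave a guaranteed observer with the same words at time $T$. Let $\theta$ be a unit vector with $|\theta^\top\psi_k'|\le\alpha$ for all $k<T$, where $\alpha>0$. Then the quiet run of $(\psi_0,\dots,\psi_{T-1},\sigma\theta)$ has
$$\omega_{i,T+1}\gtrsim\min\{1,\delta/\alpha\}.$$

*Proof:* Choose a unit vector $\zeta$ with $C_iB\zeta=0$, and put
$$\rho:=\frac{\min\{1,\delta/\alpha\}}{\max\{1,\|B\zeta\|\}}.$$
Consider two solutions starting from $x_0=0$, with
$$W=\pm\rho\,\theta\zeta^\top,\qquad u_k=u(\psi_k'),\qquad d_k=\mp\rho(\theta^\top\psi_k')B\zeta\qquad(k<T).$$
Both have $x_k=0$ for $k\le T$. Take $u_T=u(\sigma\theta)$, $d_T=0$ and $u_{T+1}=0$. Then $x_{T+1}=\pm\rho\sigma B\zeta$, and both solutions satisfy all bounds in Definition 1.

At time $T$, their words, inputs and outputs coincide with those of the stated quiet run. Their words at time $T+1$ therefore coincide with it as well, and $y_{i,T+1}=0$ in all three runs. Node $i$ outputs the same box in each, and that box contains both $\pm\rho\sigma B\zeta$. The claim follows because $B$ has full column rank. ∎

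**Theorem 3:** Let Assumptions 1 and 3 hold, with $S\ge p$ and $p\le T\le2^{p/16}$. Every guaranteed observer with $S$ bits has the following properties.

(i) If $K\ge9\sigma^{-2}p\log T$, there is a $K$-exciting run on which
$$\omega_{i,T+1}\gtrsim\min\Big\{1,\ \frac{\delta\sqrt{K\chi}}{\log^2p\,\log^{3/2}T}\Big\}.$$

(ii) If Assumption 2 also holds, $p$ is sufficiently large, $T\ge p^2$ and $\delta\le1/p$, there is a run on which
$$\omega_{i,T+1}\gtrsim\frac{1}{\log^2p}\sqrt{\frac{\chi}{\log T}}\ \ \omega^{\rm ex}_{T+1}.$$

*Proof:* Put $G(a):=a/\max\{\sqrt p,\|a\|\}$. For $0<\kappa\le\sigma$, use the regressors $\psi_k=\kappa G(a_k)$, where the $a_k$ are independent standard Gaussian vectors. Every $a$ satisfies $|\theta^\top G(a)|\le|\theta^\top a|/\sqrt p$. By Theorem 2 and Lemma 5, with probability at least $1-1/T$ one further regressor can be appended so that
$$\omega_{i,T+1}\gtrsim\min\{1,\ \delta\sqrt p/(\kappa\epsilon)\}.\tag{17}$$

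(i) Choose $\kappa^2:=8p\log T/(K-1)\le\sigma^2$. The variable $X:=\|a_k\|^2/p$ has mean one and variance $2/p$. Hence
$$\mathbb E\min\{1,X\}=1-\tfrac12\mathbb E|X-1|\ge\tfrac12,$$
and rotational invariance gives $\mathbb E\psi_k\psi_k^\top\succeq\kappa^2I/(2p)$.

By (9) and independence, a product $\Pi$ of $K-1$ consecutive factors $I-\psi_k\psi_k^\top$ satisfies
$$\mathbb E\|\Pi\|_F^2\le p\big(1-\kappa^2/(2p)\big)^{K-1}\le pT^{-4}.$$
By Markov's inequality and a union bound, all such products have norm at most $1/2$, except with probability $4/T^2$. Appending one factor of norm at most one then gives a $K$-exciting run. Since $1/T+4/T^2<1$, some stream has both this property and (17). Substituting $\kappa$ and $\epsilon$ proves (i).

(ii) Take $\kappa=\sigma$. We first show that, with probability at least $1/2$,
$$\max_{k<T/2}|\xi^\top G(a_k)|\ge\tfrac18\sqrt{\log T/p}\qquad\text{for all unit vectors }\xi.\tag{18}$$
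For a fixed $\xi$, the events
$$|\xi^\top a_k|\ge\tfrac12\sqrt{\log T}\qquad\text{and}\qquad\|(I-\xi\xi^\top)a_k\|^2\le2p$$
are independent. Their intersection has probability at least $cT^{-1/4}$ for an absolute $c>0$, and on it $|\xi^\top G(a_k)|\ge\frac14\sqrt{\log T/p}$.

The sphere has a $1/(8\sqrt p)$-net of size at most $(17\sqrt p)^p$. The probability that some net point has no such sample with $k<T/2$ is at most
$$(17\sqrt p)^p\exp(-cT^{3/4}/2).$$
This is below $1/2$ for $T\ge p^2$ and large $p$. Since $\|G\|\le1$, (18) follows.

Choose a stream satisfying (17) and (18). Any run consistent with its data has $\hat x_k=0$ and $Y_k=0$ for $k\le T+1-\Delta$. For large $p$, this range includes all $k<T/2$. Lemma 1 and the Lipschitz property give $\|W^\top\sigma G(a_k)\|\lesssim\delta$ for these $k$. Hence (18) yields
$$\|W\|\lesssim\delta\sqrt{p/\log T}.$$
Iterating (3) for $\Delta$ steps from $\|x_{T+1-\Delta}\|\le\nu$ gives $\omega_{T+1}^{\rm ex}\lesssim\delta\sqrt{p/\log T}$.

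Finally, $\chi\le2p$ and $\delta\le1/p$ imply $\delta\sqrt p/\epsilon\lesssim1$. Thus (17) gives $\omega_{i,T+1}\gtrsim\delta\sqrt p/\epsilon$, and (ii) follows from (15). ∎

**Corollary 1:** Let Assumptions 1–3 hold, and suppose that
$$S\ge c_3Np\Lambda,\qquad9\sigma^{-2}p\log T\le K\le c_2/\delta,\qquad c_4\Lambda^2K\chi\le T\le2^{p/16}.$$
Then
$$\frac{\delta\sqrt{K(1+p^2/S)}}{\log^2p\,\log^{3/2}T}\ \lesssim\ \omega^*(S,K,T)\ \lesssim\ \delta\sqrt{K(1+p^2/S)}\ \log\frac1\delta.$$

*Proof:* Combine Theorem 1 with Theorem 3(i). The minimum with one can be dropped because $\chi\le2K$, so that $\delta\sqrt{K\chi}\lesssim1$. ∎

**Remark 4:** Some exponential limit on the horizon is necessary. A node can freeze the gradient estimate of Remark 2, and then run one probe from each vector $\xi$ of a $1/2$-net of the unit sphere, in turn. It retains only a pass bit and a rounded upper bound $e$ on the largest discrepancy $\|w-\hat W^\top\xi\|$. If all probes pass, Lemma 2 gives
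$$\|W-\hat W\|\le2(e+2\delta+\nu\sqrt\tau).$$
On $K$-exciting runs, this yields a guaranteed width of order $\delta\sqrt{K\Lambda}$ with $O(p\Lambda)$ bits per node, after $O(5^p\tau)$ steps.

## V. Analytical Examples

### A. Five-Node Directed Ring

Take the sensing structure of [1]: $n=4$, $B=I_4$, and five nodes on a directed ring. Each node measures one coordinate, and every coordinate is measured. Let $A$ be any fixed matrix, let $m=p$, and let
$$\phi(x,u)=\tfrac12\tanh(Px+u),\qquad\|P\|\le1,$$
where $\tanh$ acts componentwise and the arguments $x,u$ are first projected onto their unit balls. Assumptions 1–3 hold with $\sigma=1/3$.

Choose $\delta=p^{-2}$, $K=\lceil p\log^2p\rceil$ and $S=\lceil p^\alpha\rceil$, where $1<\alpha\le2$. For every fixed integer $\beta\ge3$, Corollary 1 gives
$$\omega^*(S,K,p^\beta)=\delta\,p^{(3-\alpha)/2+o(1)}\qquad(p\to\infty).$$
The exponent does not depend on $\beta$, so no polynomial amount of data compensates for missing memory. The gradient law has error at most $\delta p^{1/2+o(1)}$ throughout this range.

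### B. Integral Regressors with a Scalar Input

Consider the continuous-time plant
$$\dot x=-x+W^\top\phi(u)+d,\qquad x(0)=0,\qquad\|W\|\le1,\qquad|d|\le\delta,$$
with scalar state and piecewise constant input $u(t)\in[0,1]$. Let $\phi$ be continuous, and let its $p$ components and the constant function be linearly independent. Gaussian radial basis functions with a common width and distinct centers qualify.

The observer sees $u$ continuously and sees $x$ at integer times. It may use unlimited resources within a period, but carries only $S$ bits into the next. Just before each new sample, it must output an interval containing $x$. Here the exact width uses the whole input history and all earlier samples.

**Corollary 2:** Let $p$ be sufficiently large, $S\ge p$ and $p^2\le T\le2^{p/16}$. Let $\delta$ be sufficiently small, depending on $\phi$. Every guaranteed observer has a run on which its width at time $T+2$ is at least
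$$\frac{1}{18c_0\log^2p}\sqrt{\frac{\chi}{\log T}}$$
times the exact width.

*Proof:* Put $\alpha:=1-e^{-1}$. Integration over one period gives
$$x(k+1)=e^{-1}x(k)+\alpha(W^\top\psi_k+d_k),\qquad\psi_k:=\frac1\alpha\int_0^1e^{t-1}\phi(u(k+t))\,dt,$$
where $d_k$ ranges over $[-\delta,\delta]$. The regressor $\psi_k$ ranges over the convex hull of $\phi([0,1])$. By linear independence, this hull contains a ball $\psi^\circ+\sigma\mathbb B$.

Let $W=0$ and $d=0$. Apply $\psi^\circ$ for one period, followed by $\psi^\circ+\sigma G(a_k)$ for $k<T$. Choose the stream to satisfy (18) and the conclusion of Theorem 2 for the induced machine. Taking $V=V_0\cap(\psi^\circ)^\perp$ gives a unit vector $\theta\perp\psi^\circ$ and a substitute stream. Use $\psi^\circ+\sigma\theta$ in the last period.

The weights $W=\pm\theta\,\delta\sqrt p/(\sigma\epsilon)$ are admissible for small $\delta$. Along the substitute stream, their effect on every sample before the last period can be cancelled by an admissible disturbance. As in Lemma 5, the observer's width is at least $2\alpha\delta\sqrt p/\epsilon$.

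On the actual stream, every consistent weight satisfies $|W^\top\psi^\circ|\le\delta$ and $\sigma|W^\top G(a_k)|\le2\delta$. By (18), $\sigma\|W\|\le16\delta\sqrt{p/\log T}$. The exact width is therefore at most
$$2\alpha(2\delta+\sigma\|W\|)\le36\alpha\delta\sqrt{p/\log T}.$$
Taking the ratio and using (15) completes the proof. ∎

## VI. Conclusion

Under Assumptions 1–3 and in the parameter range of Corollary 1, the optimal width of a guaranteed learning observer is $\delta\sqrt{K(1+p^2/S)}$ up to logarithmic factors. The memory that matters is the total over the network, and the adjoint law uses it nearly optimally. The factor $\sqrt{1+p^2/S}$ is the cost of the guarantee, since point estimation avoids it. The exact powers of the logarithms, and an extension of the construction to networks that are only collectively detectable, are not settled here.

## References

[1] T. D. Vu, M. N. Bach, P. V. Nguyen, and M. Doan, "Distributed adaptive neural interval observers for unknown nonlinear systems," arXiv:2610.00802, 2026.

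[2] J.-L. Gouzé, A. Rapaport, and M. Z. Hadj-Sadok, "Interval observers for uncertain biological systems," *Ecological Modelling*, vol. 133, pp. 45–56, 2000.

[3] D. Efimov, T. Raïssi, S. Chebotarev, and A. Zolghadri, "Interval state observer for nonlinear time varying systems," *Automatica*, vol. 49, pp. 200–205, 2013.

[4] E. Fogel and Y. F. Huang, "On the value of information in system identification—bounded noise case," *Automatica*, vol. 18, pp. 229–238, 1982.

[5] A. Vicino and G. Zappa, "Sequential approximation of feasible parameter sets for identification with set membership uncertainty," *IEEE Trans. Autom. Control*, vol. 41, pp. 774–785, 1996.

[6] G. Chowdhary and E. N. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decision and Control*, 2010, pp. 3674–3679.

[7] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, pp. 1775–1787, 2019.

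[8] X. Wang, W. Xu, H. Su, Z. Gao, and G. Chen, "Designing a completely distributed interval observer for the LTI system," *IEEE Trans. Autom. Control*, vol. 70, pp. 1793–1808, 2025.

[9] Z. Yi, W. Xie, L. Liu, and B. Xu, "A neural network adaptive interval observer design for nonlinear systems," *IET Control Theory Appl.*, vol. 16, pp. 615–624, 2022.

[10] M. Khajenejad, Z. Jin, and S. Z. Yong, "Interval observers for simultaneous state and model estimation of partially known nonlinear systems," arXiv:2004.03665, 2020.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. IEEE Symp. Foundations of Computer Science*, 2016.

[12] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. Conf. Learning Theory*, 2019, arXiv:1902.03498.

[13] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. ACM Symp. Theory of Computing*, 2019, arXiv:1904.08544.

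[14] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[15] D. Unruh, "Random oracles and auxiliary input," in *Proc. CRYPTO*, 2007.

[16] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger, "Random oracles and non-uniformity," in *Proc. EUROCRYPT*, 2018.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, pp. 795–815, 2021.

[18] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, pp. 301–358, 1980. (Origin of the merge-and-reduce pattern used in the proof of Theorem 2.)

[19] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, pp. 267–280, 1996.

[20] S. Sundaram and C. N. Hadjicostis, "Delayed observers for linear systems with unknown inputs," *IEEE Trans. Autom. Control*, vol. 52, pp. 334–339, 2007.

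[21] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, pp. 207–216, 1975.

[22] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997, pp. 1–58.
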